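# THE PRICE OF ε-EXPLORATION WITH CONTINUOUS CONTROLS: A FOURTH-ROOT LAW FOR THOMPSON SAMPLING

Claude

*Autonomous unpublished manuscript*

## A RESULTS

An ε-exploring agent acts on a posterior sample with probability $\epsilon$ and acts greedily otherwise. The paper *Practical ε-Exploring Thompson Sampling for Reinforcement Learning with Continuous Controls* tunes $\epsilon$ for each task, but its regret analysis, which extends Ishfaq et al. (2024), contains no $\epsilon$. We ask **how regret depends on $\epsilon$ when actions are continuous.**

We answer this for quadratic action values on $\mathbb R^m$, where every posterior sample satisfies that paper's smoothness and Polyak–Łojasiewicz (PL) conditions. For every true parameter, the expected regret is $(\rho_m(\epsilon)+o(1))\sqrt T$, and the constant $\rho_m(\epsilon)$ does not depend on the parameter. It has a phase transition at $\epsilon=1/m$.

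Table 1: The regret constant (Theorems C.8 and C.9). Here $\tilde\Theta$ hides powers of $\log(e/\epsilon)$, in the lower bound only.

| Regime | $\rho_m(\epsilon)$ |
|---|---|
| $m\epsilon\to\infty$ | $(1+o(1))\,(1+\epsilon)m/\sqrt{2\epsilon}$ |
| $\epsilon\ge1/m$ | $\Theta(m\,\epsilon^{-1/2})$ |
| $\epsilon\le1/m$ | $\tilde\Theta(m^{5/4}\epsilon^{-1/4})$ |
| $m=1$ | $\Theta(\epsilon^{-1/4}/\log(e/\epsilon))$ |

With $K$ arms, Jin et al. (2023) show that $\epsilon=1/K$ is both minimax and asymptotically optimal. Here the analogous choice $\epsilon=1/m$ loses a factor $\sqrt m$. At $\epsilon=0$, greedy least squares can be inconsistent in closely related models (Lai & Robbins, 1982; den Boer & Zwart, 2014).

The closest analyses for continuous actions are those of Abeille et al. (2025) and Güçlü et al. (2026), which treat randomized exploration on curved action sets. They bound the growth of information through the variance of the perturbation. With that variance reduced by $\epsilon$, this reasoning gives a regret factor $\epsilon^{-1/2}$. Table 1 shows that this factor is polynomially too large below the transition. To our knowledge, the exponent $1/4$ and the transition are new. Our proof uses a diffusion limit, a tool applied to finite-armed bandits by Kuang & Wager (2021) and Fan & Glynn (2021).

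The following heuristic explains the exponent when $m=1$. If the posterior precision after $n$ rounds is $J$, the exploring rounds supply information about $\epsilon n/J$. They also move the estimate by about $(\epsilon n/J^3)^{1/2}$. The greedy rounds follow the estimate and so supply information about $\epsilon n^2/J^3$, which sustains $J\approx\epsilon^{1/4}\sqrt n$. However, the greedy rounds move the estimate too. Most of the proof shows that this feedback changes the answer by at most logarithmic factors, uniformly in $m$.

The results concern horizon one and exact posterior samples, with $T\to\infty$ taken first. For $m>1$ we do not determine the correct power of the logarithm.

## B MODEL AND ALGORITHM DETAILS

### B.1 MODEL

Let $\phi(a)=(1,a)$ for $a\in\mathbb R^m$, and let $w=(b,\theta)\in\mathbb R^{1+m}$ be unknown. Action $a_n$ earns $Q_w(a_n)+\xi_n$, where the $\xi_n$ are independent $\mathcal N(0,1)$ variables and
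$$Q_w(a)=\phi(a)^\top w-\tfrac12|a|^2 .$$
Every $Q_w$ is 1-smooth and 1-PL, and one gradient ascent step of unit step size reaches its maximizer $\theta$. The regret is
$$\mathrm{Regret}_w(T)=\tfrac12\sum_{n\le T}\mathbb E_w|a_n-\theta|^2 .$$

**Algorithm 1** ε-Exploring Thompson Sampling

```
1: Λ₁ ← I, ŵ₁ ← 0
2: for round n = 1, 2, ... do
3:    with probability ε draw w̃ ~ N(ŵₙ, Λₙ⁻¹); otherwise w̃ ← ŵₙ
4:    play the maximizer aₙ of Q_w̃ and observe the reward Rₙ
5:    Λₙ₊₁ ← Λₙ + φ(aₙ)φ(aₙ)ᵀ
6:    ŵₙ₊₁ ← Λₙ₊₁⁻¹ (Λₙŵₙ + (Rₙ + |aₙ|²/2) φ(aₙ))
7: end for
```

### B.2 POSTERIOR RECURSION

Write $\hat w_n=(\hat b_n,\hat\theta_n)$. Let $\Sigma_n$ be the $\theta$-block of $\Lambda_n^{-1}$, and put
$$J_n=\Sigma_n^{-1},\qquad \bar a_n=\tfrac1n\textstyle\sum_{i<n}a_i,\qquad v_n=\hat\theta_n-\bar a_n,\qquad x_n=a_n-\bar a_n .$$
Given the past, $x_n$ has mean $v_n$ and covariance $\epsilon\Sigma_n$. Block inversion gives
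$$J_{n+1}=J_n+\tfrac n{n+1}x_nx_n^\top,\qquad v_{n+1}=v_n-\frac{x_n}{n+1}+\frac{\Sigma_nx_n\,\zeta_n}{\sqrt{1+1/n+x_n^\top\Sigma_nx_n}},\tag{1}$$
where $\zeta_n$ is the standardized prediction error. Let $\mathbb P$ be the mixture of the laws $\mathbb P_w$ over $w\sim\mathcal N(0,I)$. Under $\mathbb P$, $\zeta_n$ is standard normal and independent of $a_n$ and the past.

## C REGRET ANALYSIS

We first express the regret constant through the stationary law of a diffusion, and then estimate it with test functions. In Propositions C.1–C.3, the constants $c,C>0$ may depend on $m,\epsilon,w$. **From Lemma C.4 on, they are absolute.**

With $\Sigma=J^{-1}$ and independent Brownian motions $W$ in $\mathbb R$ and $B$ in $\mathbb R^m$, consider for $t\ge1$
$$dJ=(vv^\top+\epsilon\Sigma)\,dt,\qquad dv=-\frac vt\,dt+\Sigma v\,dW+\sqrt\epsilon\,\Sigma^{3/2}dB.\tag{2}$$
Since $\Sigma$ decreases, this system does not explode. In the time $\tau=\log t$, the pair $(t^{-1/2}J,\,t^{1/4}v)$ is a homogeneous diffusion. We denote its semigroup by $P_\tau$. Its generator is
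$$\mathcal Lf=\langle vv^\top+\epsilon\Sigma-\tfrac12J,\nabla_Jf\rangle-\tfrac34v^\top\nabla_vf+\tfrac12\operatorname{tr}\big[(\Sigma vv^\top\Sigma+\epsilon\Sigma^3)\nabla_v^2f\big].$$

**Proposition C.1.** *Under $\mathbb P$ and each $\mathbb P_w$, the moments of $|a_n|$ grow at most polynomially, and $J_n\succeq c\sqrt n\,I$ with probability at least $1-Ce^{-cn}$.*

*Proof.* Ridge regression is an orthogonal projection, so $\|\hat w_n-w\|_{\Lambda_n}^2\le|w|^2+\sum_{i<n}\xi_i^2$. This proves the first claim.

With conditional probability at least $\epsilon/2$, the component of $x_n$ along a top eigenvector of $\Sigma_n$ has magnitude at least $\frac12\|\Sigma_n\|^{1/2}$. Suppose this happens. If $x_n^\top\Sigma_nx_n\ge1$, then $\log\det J_n$ increases by at least $\log\frac32$. Otherwise $\operatorname{tr}\Sigma_n^2$ decreases by at least $x_n^\top\Sigma_n^3x_n/3\ge(\operatorname{tr}\Sigma_n^2)^2/(12m^2)$.

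Both $\log\det J_n$ and $1/\operatorname{tr}\Sigma_n^2$ are nondecreasing. By Azuma's inequality, their sum exceeds $cn$ outside an event of exponentially small probability. By the first claim and Markov's inequality, $\log\det J_n\le cn/2$ outside another such event. □

**Proposition C.2.** *Under $\mathbb P$, the state $X_n=(n^{-1/2}J_n,\,n^{1/4}v_n)$ converges in law to an invariant measure $\nu$ of $P_\tau$. The limit is unchanged by conditioning on an event of positive probability determined by finitely many rounds. The measure $\nu$ has a smooth density and moments of all orders, and it is supported on $J\succeq\sqrt{2\epsilon}\,I$.*

*Proof.* **Tightness.** Put $u_n=\mathbb E\operatorname{tr}\Sigma_n$, so that $u_n\le Cn^{-1/2}$. By (1),
$$(n+1)^2\mathbb E|v_{n+1}|^2=n^2\mathbb E|v_n|^2+\epsilon u_n+(n+1)^2(u_n-u_{n+1}).$$
Summation by parts gives $\mathbb E|v_n|^2\le Cn^{-1/2}$, and hence $\mathbb E\operatorname{tr}J_n\le C\sqrt n$. Thus $(X_n)$ is tight in $\{J\succ0\}\times\mathbb R^m$, with or without conditioning. Let $\mathcal M$ be the set of limit laws of these two sequences.

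Locally uniformly in the state, the increments of $X_n$ have conditional mean and covariance equal to $1/n$ times the coefficients of $\mathcal L$, up to $o(1/n)$. Their fourth moments are $O(n^{-2})$. The martingale problem for $\mathcal L$ is well posed, so these conditions give convergence to the diffusion on bounded intervals of $\log n$, whenever the initial laws converge (Ethier & Kurtz, 1986, Theorem 7.4.1). Passing to subsequences gives $\mathcal MP_\tau=\mathcal M$ for every $\tau$.

**Uniqueness.** The vector fields multiplying $dB$ span the $v$-directions. Their double brackets with the drift have $J$-components $\epsilon\Sigma^{3/2}(e_ie_k^\top+e_ke_i^\top)\Sigma^{3/2}$, which span the symmetric matrices. Under this bracket condition, transition kernels have jointly smooth densities and invariant measures have smooth densities (Hörmander, 1967; Ichihara & Kunita, 1974). In particular, $x\mapsto P_1(x,\cdot)$ is continuous in total variation.

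A control can steer $v$ to zero and hold it there, after which $J\to\sqrt{2\epsilon}\,I$. By the support theorem (Stroock & Varadhan, 1972), the diffusion stays close to this path with positive probability. So for each compact $K$ there are $\tau$ and $\eta>0$ with $\|P_\tau(x,\cdot)-P_\tau(x',\cdot)\|_{\rm TV}\le1-\eta$ for all $x,x'\in K$.

Suppose $\mathcal M$ has total variation diameter $D>0$. Choose $K$ with mass at least $1-D/4$ under all of its members. By maximal coupling, $P_\tau$ reduces a distance $D'\le D$ between two members to at most $D'-\eta(D'-D/2)\le(1-\eta/2)D$. This contradicts $\mathcal MP_\tau=\mathcal M$. Hence $\mathcal M$ is a single invariant measure $\nu$.

**Support and moments.** Start (2) from $\nu$. The square of the least eigenvalue of $J$ grows at rate at least $2\epsilon$, and letting $t\to\infty$ gives the support claim. The martingale $tv_t-v_1$ has total quadratic variation $-\int_1^tr^2\,d\operatorname{tr}\Sigma_r\le Ct^{3/2}$. Thus $t^{1/4}v_t-t^{-3/4}v_1$ has bounded moments of every order, and Fatou's lemma gives the moments of $v$. The same argument then applies to $(J_t-J_1)/\sqrt t$. □

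Write $s_k=\operatorname{tr}\Sigma^k$ and $\sigma_k=\mathbb E_\nu s_k$.

**Proposition C.3.** *For every $w$, $\mathrm{Regret}_w(T)/\sqrt T\to\rho_m(\epsilon):=(1+\epsilon)\sigma_1$.*

*Proof.* Let $\Delta_n=\sqrt n\,|a_n-\theta|^2$. It suffices to prove $\mathbb E_w\Delta_n\to(1+\epsilon)\sigma_1$.

**Local averages.** Under $\mathbb P$, given the past, $a_n-\theta$ is $\mathcal N(0,2\Sigma_n)$ with probability $\epsilon$ and $\mathcal N(0,\Sigma_n)$ otherwise. By Proposition C.2, $\Delta_n$ converges to a law of mean $(1+\epsilon)\sigma_1$. By approximation, this remains true conditionally on any event of positive probability determined by the infinite history. The parameter $w$ is determined by that history, since $\operatorname{tr}\Lambda_n^{-1}=1/n+\bar a_n^\top\Sigma_n\bar a_n+\operatorname{tr}\Sigma_n\to0$ in probability. We may therefore condition on $w$ lying in any ball.

**A fixed parameter.** Let $M$ be the matrix with $M\phi(a)=(1,a-\theta)$. Put $\varphi_n=M\phi(a_n)$ and
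$$G_n=MM^\top+\sum_{i<n}\varphi_i\varphi_i^\top,\qquad S_n=-Mw+\sum_{i<n}\xi_i\varphi_i .$$
The $\theta$-blocks of $G_n^{-1}S_n$ and $G_n^{-1}$ are $\hat\theta_n-\theta$ and $\Sigma_n$. Hence $(G_n,S_n)$ is a Markov chain that depends on $w$ only through its initial state.

Condition on the exploration coins and take the first run of $m+1$ exploring rounds. With the Gaussian variables held fixed, the state before this run is continuous in $w$. The actions and noises in the run have a density that is continuous in this state.

The resulting increment of $(G,S)$ has a density in all coordinates except the deterministic top left entry of $G$. Indeed, for independent standard Gaussian inputs this follows from the laws of the sample mean and sample covariance, and from the $m+1$ vectors $\varphi_i$ being a basis. It then follows for all absolutely continuous inputs.

By Scheffé's lemma and continuity of translation in $L^1$, the law after the run is continuous in $w$ in total variation. Later transitions cannot increase this distance. Averaging over the coins gives
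$$\lim_{w'\to w}\limsup_n\|\mathrm{Law}_{w'}(\Delta_n)-\mathrm{Law}_w(\Delta_n)\|_{\rm TV}=0 .$$
Shrinking the ball shows that $\Delta_n$ has the same limit law under each $\mathbb P_w$.

**Uniform integrability.** For deterministic $R\succ0$ and $V=R+\sum_{i<n}\varphi_i\varphi_i^\top$, the self-normalized inequality (Abbasi-Yadkori et al., 2011) states that
$$\mathbb E_w\exp\Big(\tfrac12\big\|\textstyle\sum_{i<n}\xi_i\varphi_i\big\|^2_{V^{-1}}-\tfrac12\log\frac{\det V}{\det R}\Big)\le1 .$$
Let $D_n=\operatorname{diag}(n,\sqrt nI)$ and $U_n=\operatorname{tr}(D_n^{-1}G_n)$. Apply the inequality with $R=G_1+e^{-j}D_n$, and sum over integers $j\ge0$ with weights $e^{-j}$. We obtain, for all $j$,
$$\|S_n-S_1\|^2_{(G_n+e^{-j}D_n)^{-1}}\le(m+1)\log(1+e^jU_n)+2j+\Gamma,$$
where $\Gamma\ge0$ and $\mathbb E_we^{\Gamma/2}\le3$.

On the event of Proposition C.1, $\det(D_n^{-1}G_n)\ge c$. Hence $e^{-j}D_n\preceq G_n$ for some $j\le C(1+\log U_n)$, and $\sqrt n|\hat\theta_n-\theta|^2\le C(1+\Gamma+\log U_n)$. The complementary event is negligible by the same proposition. Therefore
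$$\|\Delta_n\|_{L^2}\le C(\mathbb E_wU_n)^{1/2}\le C\big(1+\max_{i<n}\|\Delta_i\|_{L^2}\big)^{1/2},$$
so $(\Delta_n)$ is bounded in $L^2$. □

From now on, $\mathbb E$ refers to the diffusion started from $\nu$. Itô's formula gives $\mathbb E\mathcal Lf=0$ whenever $f$ is $C^2$ and, together with its derivatives, has polynomial growth.

Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $J$, and let $v_i$ now denote the coordinates of $v$ in an eigenbasis. In this basis, the derivative of a matrix function $h(J)$ in the direction $E$ has entries $h^{[1]}(\lambda_i,\lambda_k)E_{ik}$, where $h^{[1]}$ is the divided difference. Let $\Pi_\ell$ project onto the eigenvalues at most $\ell$, and put
$$q=v^\top\Sigma v,\qquad N(\ell)=\mathbb E\operatorname{tr}\Pi_\ell,\qquad \ell_*=(\epsilon/m)^{1/4},\qquad L=\log(e/\epsilon).$$
Finally, $\epsilon_0$ is a sufficiently small absolute constant.

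**Lemma C.4.** *(Balance relations). We have $\sigma_2\ge\frac18$ and*
$$\mathbb Eq+\epsilon\sigma_2=\frac m2,\qquad \mathbb Eq^2\le\frac{\sigma_2}2,\qquad \mathbb E|v|^2=\frac{\sigma_1}3,\qquad \mathbb E|\Pi_\ell v|^2\le\frac\ell2N(\ell).\tag{3}$$

*Proof.* Testing with $\operatorname{tr}F(J)$, where $F'=h$, gives
$$\mathbb E\,v^\top h(J)v=\mathbb E\operatorname{tr}\big[h(J)(\tfrac12J-\epsilon\Sigma)\big].$$
This extends to all Borel $h$ bounded on $[\sqrt{2\epsilon},\infty)$. The choices $h(x)=1/x$ and $h=\mathbf 1_{(0,\ell]}$ give the first and last relations. The choices $x^{-3}$ and $x^{-2}$ give the middle two, because
$$\mathcal Lq=-q^2-q+(1-\epsilon)v^\top\Sigma^3v+\epsilon s_4,\qquad \mathcal L|v|^2=-\tfrac32|v|^2+v^\top\Sigma^2v+\epsilon s_3 .$$
Finally, $\frac12\le\sqrt{\sigma_2/2}+\sigma_2$ forces $\sigma_2\ge\frac18$. □

**Lemma C.5.** *(Small eigenvalues are rare). For all $\ell>0$, $N(\ell)\le C\sigma_2\ell^6/\ell_*^4$. Consequently,*
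$$\sigma_2\le C\sigma_1/\ell_*,\qquad \sigma_3\le C\sigma_2/\ell_*,\qquad \sigma_4\le C\sigma_2/\ell_*^2.\tag{4}$$

*Proof.* We may assume $\ell\ge\sqrt{2\epsilon}$. Choose a smooth $h$ with values in $[0,1]$, equal to one on $(0,\ell]$ and zero on $[2\ell,\infty)$, with $|h'|\le2/\ell$. Put
$$Z=\sqrt\ell\,h(J)v,\qquad \delta=\sqrt{m\epsilon},\qquad f=\int_0^{|Z|}\arctan(u/\delta)\,du .$$
As a function of $Z$, $f$ has Hessian at least $\delta(|Z|^2+\delta^2)^{-1}I$. The second-order part of $\mathcal Lf$ is therefore at least
$$\frac{\delta}{2(|Z|^2+\delta^2)}\Big(\frac{|Z|^2}{4\ell^2}+\frac{\epsilon\operatorname{tr}\Pi_\ell}{\ell^2}\Big)\ge\frac{\delta\operatorname{tr}\Pi_\ell}{8m\ell^2}=\frac{\ell_*^2\operatorname{tr}\Pi_\ell}{8\ell^2}.$$

The $i$-th coordinate of the drift of $Z$ is
$$\sqrt\ell\,v_i\Big[\sum_kh^{[1]}(\lambda_i,\lambda_k)v_k^2+h'(\lambda_i)\Big(\frac\epsilon{\lambda_i}-\frac{\lambda_i}2\Big)-\frac34h(\lambda_i)\Big].$$
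For $\lambda_i\le2\ell$ we have $|h^{[1]}(\lambda_i,\lambda_k)|\le8/\lambda_k$. The gradient of $f$ in $Z$ is bounded and lies in the range of $\Pi_{2\ell}$. So the first-order part of $\mathcal Lf$ has magnitude at most $C\sqrt\ell\,|\Pi_{2\ell}v|(1+q)$.

Now $\mathbb E\mathcal Lf=0$, Cauchy–Schwarz and Lemma C.4 give
$$N(\ell)\le C\ell^3\ell_*^{-2}\sqrt{\sigma_2N(2\ell)} .$$
The finite number $S=\sup_\ell N(\ell)/\ell^6$ thus satisfies $S\le C\ell_*^{-2}\sqrt{\sigma_2S}$, which proves the first claim.

By dyadic summation, the eigenvalues at most $\ell$ contribute at most $C\sigma_2\ell^{6-k}/\ell_*^4$ to $\sigma_k$ for $k\le4$. Taking $\ell=c\ell_*$ gives $\sigma_2\le\sigma_2/2+\sigma_1/\ell$. Splitting at $\ell_*$ gives the other two bounds. □

**Lemma C.6.** *(The least eigenvalue). If $\epsilon\le\epsilon_0$, then $\mathbb E\lambda_1^{-2}\ge c/(L\sqrt\epsilon)$.*

*Proof.* Almost surely the eigenvalues never collide. Indeed, $\nu$ has a locally bounded density, so by Weyl's integration formula the states in a compact set with an eigenvalue gap below $r$ have probability $O(r^2)$. On compact sets $J$ is Lipschitz in time. A union bound over a time grid of mesh $r$, with $r\to0$, proves the assertion.

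Put $\lambda=\lambda_1$, $y=\sqrt\lambda\,v_1$ and $g=(y^2+\epsilon)/\lambda^2$. First-order perturbation theory gives, for a Brownian motion $W'$,
$$d\log\lambda=(g-\tfrac12)\,d\tau,\qquad dy=\Big(\frac g2-1-\sum_{k>1}\frac{v_k^2}{\lambda_k-\lambda}\Big)y\,d\tau+\sqrt g\,dW' .$$
In particular $\mathbb Eg=\frac12$. The sum over $k$ only pushes $y$ toward zero. Hence every test function $f(\lambda,y)$ that is even in $y$ and nondecreasing in $|y|$ satisfies
$$\mathbb E\mathcal L_1f\ge0,\qquad \mathcal L_1f:=(g-\tfrac12)\lambda f_\lambda+\tfrac g2(f_{yy}+yf_y)-yf_y,\tag{5}$$
with equality when $m=1$. Below we write $y$ for $|y|$.

For $j\in\{0,1\}$, let $\psi_j(y)=\int_0^ye^{-u^2/2-ju}\arctan(u/\sqrt\epsilon)\,du$. Its even extension is $C^2$, we have $\psi_j\le C\min(1,y)$, and
$$\mathcal L_1\psi_j=\frac{\sqrt\epsilon}{2\lambda^2}e^{-y^2/2-jy}-\Big(\frac{jg}2+y\Big)\psi_j'.\tag{6}$$
On $[\sqrt\epsilon,2]$ we have $\psi_1'\ge c$, while $g\le2\epsilon/\lambda^2$ for $y<\sqrt\epsilon$. So (5) and (6) imply
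$$\mathbb E[(g+y)\mathbf 1_{y\le2}]\le C\sqrt\epsilon\,(1+\mathbb E\lambda^{-2}).$$

Next put $p=y^2/\lambda^2$, so that $\mathcal L_1p=-gp-p+g/\lambda^2$. For $y\ge2$, concavity of the logarithm gives $\mathcal L_1\log(1+p)\le-\frac34p\le-\frac12g$. Apply (5) to $f=\chi(y)\log(1+p)$, where $\chi$ increases smoothly from zero to one on $[1,2]$. On that interval $|\mathcal L_1f|\le CL(g+1)$, so
$$\mathbb E[g\mathbf 1_{y>2}]\le CL\,\mathbb E[(g+y)\mathbf 1_{y\le2}].$$
Thus $\frac12=\mathbb Eg\le CL\sqrt\epsilon(1+\mathbb E\lambda^{-2})$. □

The next lemma limits the information that greedy rounds collect in all directions together. We show that a burst in $v$ dies out scale by scale, beginning at the smallest eigenvalues, and that new bursts are rare.

**Lemma C.7.** *(Information bound). If $m\epsilon\le1$ and $\epsilon\le\epsilon_0$, then $\mathbb Eq\le CL^{11}A$, where $A=1+\sqrt{\epsilon\sigma_4}$.*

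*Proof.* Run the unnormalized system (2) on $[1,2]$. By scaling, it suffices to bound $\mathbb E\int_1^2q\,dt$. Put $\Xi=A+\epsilon s_4/A$, so that $\mathbb E\int_1^2\Xi\le2A$. Since $s_4\le m/(4\epsilon^2)$, we also have $A\le1/\epsilon$.

Let $t_*$ be the first time that $|v|^2\ge\epsilon^{-4}$, capped at 2. The process $|v|^2+s_1$ is a nonnegative supermartingale with initial mean $\frac43\sigma_1\le\epsilon^{-3/2}$. Hence $\Pr(t_*<2)\le\epsilon^{5/2}$, and $\mathbb E\int_{t_*}^2q\le1$ by Cauchy–Schwarz and (3). We work before $t_*$, where the stochastic integrals below are martingales.

**Step (i): Spectral windows.** Let $\ell_j=\sqrt\epsilon(1+1/L)^j$, and consider the $O(L^2)$ indices $j\ge0$ with $\ell_j\le1$. Choose a smooth $h_j$ that rises from zero to one on $[\ell_{j-1},\ell_j]$, equals one on $[\ell_j,\ell_{j+1}]$, and falls to zero on $[\ell_{j+1},\ell_{j+2}]$, with $|h_j'|\le CL/\ell_j$. Define
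$$Z_j=\sqrt{\ell_j}\,h_j(J)v,\quad Y_j=|Z_j|^2,\quad \delta_j=A\ell_j^2,\quad \alpha=\tfrac12-\tfrac1L,\quad f_j=(Y_j+\delta_j^2)^\alpha,$$
and $p_j=\sum_{i<j}Y_i/\ell_i^2$. Note that $Y_0=0$ and $\delta_j^{-2/L}\le e^2$. We claim that for $j\ge1$, with $\gamma_j=c/(L\ell_j^2)$,
$$\operatorname{drift}f_j\le-\gamma_jf_j+C_1Lp_jf_j+CL(p_j+1)\sqrt{Y_{j-1}}+C\Xi.\tag{7}$$

For the noise $W$, put $\omega=Z_j^\top\Sigma Z_j/Y_j$, with $\omega=1/\ell_j$ if $Y_j=0$, and put $u=Y_j/(Y_j+\delta_j^2)$. The window has relative width $O(1/L)$, so $\omega\ell_j\in[\frac12,2]$ and $|\Sigma Z_j|^2\le(1+CL^{-2})\omega^2Y_j$. The Itô term is at most
$$\alpha\omega^2f_j\,u\big[1+CL^{-2}-(1+2/L)u\big]\le\alpha\omega^2f_j\big[-1/L+3(1-u)\big]\le-\gamma_jf_j+CA,$$
where we used $f_j(1-u)\le\delta_j^{2\alpha}\le C\delta_j$. The noise $B$ contributes at most $C\delta_j^{-1}\epsilon\ell_j^2s_4=C\epsilon s_4/A$. The drift $-v/t$ only decreases $f_j$.

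The motion of $J$ changes $Y_j$ at rate
$$\ell_j\sum_{i,k}(h_j^2)^{[1]}(\lambda_i,\lambda_k)v_i^2v_k^2+\epsilon\ell_j\sum_i(h_j^2)'(\lambda_i)\,v_i^2/\lambda_i .$$
For $\lambda_i\le\lambda_k$, the divided difference can be positive only when $\lambda_i<\ell_j$. It is then at most $CLh_j(\lambda_k)^2/\ell_j$ if $\lambda_k\ge\ell_j$, and at most $CLh_j(\lambda_k)h_{j-1}(\lambda_k)/\ell_j$ otherwise. Since $\sum_{\lambda_i<\ell_j}v_i^2/\ell_j\le p_j$ and $\epsilon\le\ell_j^2$, the rate is at most
$$CLp_jY_j+CL(p_j+1)\sqrt{Y_jY_{j-1}} .$$
Multiplying by $\alpha(Y_j+\delta_j^2)^{\alpha-1}$ completes the proof of (7).

**Step (ii): Counting cycles.** We divide $[1,t_*]$ into consecutive cycles. Let $r$ be the time elapsed in the current cycle, and put $\kappa=L^{-4}$. Call window $j$ *monitored* once $r\ge r_j:=L^4\ell_j^2$, and let
$$\mathcal I(r)=\int_0^r\sum_{j\text{ monitored}}Y_j/\ell_j^2 .$$
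The cycle *fails* as soon as $\mathcal I=\kappa$ or a monitored window has $Y_j\ge\kappa^2$. It ends at failure, at $r=1/A$, or at $t_*$, whichever comes first. Let $\mathcal T$ be its length, and let $\mathbb E'$ denote expectation given the history at its start.

For $r_{j-1}\le r<\mathcal T$, we have $p_j\le\mathcal I'$ and $Y_{j-1}\le\kappa^2$. By (7), the process $F_j=e^{-C_1L\mathcal I}f_j\in[f_j/2,f_j]$ then satisfies
$$\operatorname{drift}F_j\le-\gamma_jF_j+CL\kappa\,\mathcal I'+C\Xi .$$
Put $U=CL\kappa^2+C\,\mathbb E'\int_0^{\mathcal T}\Xi$. Before $t_*$ we have $F_j\le e^{CL}$, whereas $\gamma_j(r_j-r_{j-1})\ge cL^2$. Optional stopping for $e^{\gamma_jr}F_j$ on $[r_{j-1},r_j]$ therefore gives
$$\mathbb E'[F_j(r_j)\mathbf 1_{r_j\le\mathcal T}]\le e^{CL-cL^2}+U\le2U.$$
Optional stopping for $F_j$ on $[r_j,\mathcal T]$ now gives
$$\mathbb E'\Big[\mathbf 1_{r_j\le\mathcal T}\Big(F_j(\mathcal T)+\gamma_j\int_{r_j}^{\mathcal T}F_j\Big)\Big]\le3U.\tag{8}$$

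On failure, the variables inside (8) sum over $j\ge1$ to at least $\kappa/2$. If a monitored $Y_j$ is at least $\kappa^2$, this holds because $f_j\ge\kappa$. If $\mathcal I=\kappa$, use $Y_j\le\kappa f_j$ on monitored windows before failure to obtain $\sum_j\gamma_j\int F_j\ge c/L\ge\kappa$. So the conditional probability of failure is at most
$$CL^2U/\kappa\le\tfrac12+CL^6\,\mathbb E'\!\int_0^{\mathcal T}\Xi .$$

The number $\mathcal K$ of cycles is bounded, since a failed cycle lasts at least $r_1$. At most $A+1$ cycles do not fail. Summing over cycles gives $\mathbb E\mathcal K\le A+1+\frac12\mathbb E\mathcal K+CL^6A$, and so $\mathbb E\mathcal K\le CL^6A$.

**Step (iii): Information in one cycle.** Put $z=\frac13\max(\sqrt\epsilon,\sqrt r/L^2)$, so that $z^2\le1/A$. Split $q=q^++q^-$, where
$$q^+=\sum_k\frac{\lambda_kv_k^2}{\lambda_k^2+z^2},\qquad q^-=\sum_k\frac{z^2v_k^2}{\lambda_k(\lambda_k^2+z^2)} .$$
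Every eigenvalue at most $3z$ lies where some monitored $h_j$ equals one. Hence $q^-\le\mathcal I'+q/10$.

We have $q^+=\operatorname{Re}\mathcal R$ for $\mathcal R=v^\top(J+\mathrm izI)^{-1}v$. The derivative of $\mathcal R$ with respect to $J$ in the direction $vv^\top$ is $-\mathcal R^2$, and $(\operatorname{Im}\mathcal R)^2\le q^+q^-$ by Cauchy–Schwarz. The noise $W$ and the drift $\epsilon\Sigma$ each add at most $q^-/z^2$ to the drift of $q^+$, and the noise $B$ adds at most $\epsilon s_4$. Increasing $z$ and damping $v$ only decrease $\Phi=\log(z^{-2}+q^+)$. By concavity,
$$\operatorname{drift}\Phi\le\frac{-(q^+)^2+q^+q^-+2q^-/z^2+\epsilon s_4}{z^{-2}+q^+}\le-\tfrac7{10}q+3\mathcal I'+z^{-2}+\Xi .$$
Since $0\le\Phi\le CL$ and $\int_0^1z^{-2}dr\le CL^5$,
$$\mathbb E'\!\int_0^{\mathcal T}q\le CL^5+C\,\mathbb E'\!\int_0^{\mathcal T}\Xi .$$
Summing over cycles and using Step (ii) proves the lemma. □

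We can now state the main result in full.

**Theorem C.8.** *For every $m\ge1$, $\epsilon\in(0,1]$ and $w\in\mathbb R^{1+m}$, Algorithm 1 satisfies $\mathrm{Regret}_w(T)/\sqrt T\to\rho_m(\epsilon)$, where*
$$\frac c{\log^{24}(e/\epsilon)}\le\frac{\rho_m(\epsilon)}{m\min\{\epsilon^{-1/2},\,(m/\epsilon)^{1/4}\}}\le C$$
*for absolute constants $c,C>0$. The logarithm can be omitted when $m\epsilon\ge1$. Moreover,*
$$1-\frac1{\sqrt{m\epsilon}}\le\frac{\sqrt{2\epsilon}\,\rho_m(\epsilon)}{(1+\epsilon)m}\le1.\tag{9}$$

*Proof of Theorem C.8.* By Proposition C.3, it suffices to estimate $\sigma_1$.

**Upper bounds.** Since $J\succeq\sqrt{2\epsilon}\,I$, we have $\sigma_1\le m/\sqrt{2\epsilon}$. By (4), $\sigma_1^2\le m\sigma_2\le Cm\sigma_1/\ell_*$, so also $\sigma_1\le Cm/\ell_*$.

**Lower bound for frequent exploration.** We always have $\sigma_1\ge\sqrt{2\epsilon}\,\sigma_2$. By (3), $m/2\le\epsilon\sigma_2+\sqrt{\sigma_2/2}$. Substituting $\sigma_2\le m/(2\epsilon)$ under the square root gives (9). When $m\epsilon\ge1$, the same inequality forces $\sigma_2\ge m/(8\epsilon)$, and so $\sigma_1\ge cm/\sqrt\epsilon$.

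**Lower bound for rare exploration.** Let $m\epsilon\le1$. If $\epsilon>\epsilon_0$, then $m$ is bounded and $\sigma_1\ge\sqrt{2\epsilon}/8$ suffices. Otherwise Lemma C.6 gives $\sqrt{\epsilon\sigma_4}\ge c/L$. Also $\epsilon\sigma_2\le\epsilon\sqrt{m\sigma_4}\le\sqrt{\epsilon\sigma_4}$. By (3) and Lemma C.7,
$$\frac m2=\mathbb Eq+\epsilon\sigma_2\le CL^{12}\sqrt{\epsilon\sigma_4}.$$
Thus $\sigma_4\ge cL^{-24}m/\ell_*^4$, and (4) yields $\sigma_1\ge c\ell_*^3\sigma_4\ge cL^{-24}m/\ell_*$. □

The logarithm in the lower bound cannot be removed altogether.

**Theorem C.9.** *For all $\epsilon\in(0,1]$,*
$$\frac{c\,\epsilon^{-1/4}}{\log(e/\epsilon)}\le\rho_1(\epsilon)\le\frac{C\,\epsilon^{-1/4}}{\log(e/\epsilon)} .$$

*Proof of Theorem C.9.* By Theorem C.8 we may assume $\epsilon\le\epsilon_0$. The lower bound follows from $\sigma_1\ge c\epsilon^{1/4}\sigma_2$ and Lemma C.6.

For the upper bound, use the notation of that lemma, and recall that (5) is now an equality. Test it with $G\psi_0$, where $G=\log(1+1/\lambda)$. Since $Gy\le y/\lambda\le\sqrt g$, (6) gives
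$$\frac{\sqrt\epsilon}2\,\mathbb E\big[G\lambda^{-2}e^{-y^2/2}\big]=\mathbb E[Gy\psi_0']+\mathbb E\frac{(g-\frac12)\psi_0}{1+\lambda}\le C .$$
Also $\mathbb E[G\lambda^{-2}(1-e^{-y^2/2})]\le CL\,\mathbb Eg$. Hence $\mathbb E[G\lambda^{-2}]\le C/\sqrt\epsilon$, and splitting at $\lambda=\epsilon^{1/8}$ gives $\sigma_2\le C/(L\sqrt\epsilon)$.

Testing with $\psi_1/\lambda$ gives
$$\mathbb E\Big[\frac g\lambda\big(\psi_1+\tfrac12\psi_1'\big)\Big]\le\frac{\sqrt\epsilon}2\sigma_3+\frac12\mathbb E\frac{\psi_1}\lambda\le\frac{\sqrt\epsilon}2\sigma_3+C .$$
For $y\ge\sqrt\epsilon$ we have $\psi_1+\frac12\psi_1'\ge c$. For smaller $y$ we have $g/\lambda\le2\epsilon\lambda^{-3}$. Finally, testing with $1/\lambda$ gives $\sigma_1=2\mathbb E[g/\lambda]$. Combining these facts with (4),
$$\sigma_1\le C\sqrt\epsilon\,\sigma_3+C\le C\epsilon^{1/4}\sigma_2+C\le C\epsilon^{-1/4}/L. \qquad\square$$
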